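# The sharp covariance bound for pairwise log-difference estimators of the two-parameter Weibull distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Vila and Quintino (2026a) proved joint asymptotic normality for a family of explicit Weibull estimators built from pairwise logarithmic differences, and asked how small the limiting covariance can be made by tuning. We solve the optimization problem over all pairwise log-difference estimators, with arbitrary kernels. We find the optimal covariance matrix in closed form, prove a convolution theorem with this matrix, and construct an explicit, strongly consistent estimator that attains it. The optimal matrix is strictly smaller, in the positive definite order, than the covariance matrix of every member of the original family. The best possible efficiency for the shape parameter is

$$\frac{29}{27}-\frac{2}{\sqrt3\,\pi}+\frac{6\,\mathrm{Cl}_2(\pi/3)}{\pi^3}=0.9029\ldots,$$

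and no fixed kernel attains it. With triples in place of pairs, the same construction attains the Cramér–Rao bound.

**Keywords.** U-statistics; pairwise logarithmic differences; asymptotic efficiency; convolution theorem.

## 1 Introduction

The Weibull distribution is a standard model for lifetimes and material strengths. Its shape parameter $k$ governs the hazard function, and its scale parameter $\lambda$ fixes the unit of measurement. Since the likelihood equations have no explicit solution, there is a long-standing interest in estimators given by a formula.

Several such estimators use the fact that the difference of two log-observations has a logistic law that is free of $\lambda$. Menon (1963) used the second moment of this difference. Sadani et al. (2019) used its first absolute moment, which is Gini's mean difference. The efficiency of the latter statistic in other models was studied by Gerstenberger and Vogel (2015).

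More recently, Vila and Quintino (2026a) introduced the fractional pairwise log-difference (FPLD) estimators, indexed by an order $r>0$ and a weight $a\in\mathbb R$. Their main theorem gives a normal limit with covariance matrix $\Sigma_{a,r}$. They minimized $\det\Sigma_{a,r}$ in $a$ and left the minimization in $r$ open. Vila and Quintino (2026b) obtained parallel results for the Fréchet distribution. Neither paper determines how much information pairwise differences carry.

The purpose of this paper is to determine that information exactly and to extract all of it. There are three contributions.

1. We combine FPLD estimators of many orders into one explicit estimator and find its limiting covariance matrix $\Sigma_2^*$ in closed form (Theorems 1 and 2). The analogue based on triples is fully efficient.
2. We prove that no pairwise estimator improves on $\Sigma_2^*$ (Theorem 3).
3. We prove that $\Sigma_{a,r}-\Sigma_2^*$ is positive definite for every $(a,r)$, and that the gap in the determinant is bounded away from zero (Theorem 4).

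Several ingredients are known. Optimal averaging of estimators, including Weibull estimators, was studied by Lavancier and Rochet (2016). The use of a growing number of moments and of ridge regularization follows Chamberlain (1987) and Carrasco and Florens (2000). The lower bound rests on the convolution theorem of Hájek (1970). That third-order statistics recover information lost by second-order ones is familiar from bispectral analysis (Lii and Rosenblatt, 1982). Explicit efficient estimators can also be obtained from one scoring step (van der Vaart, 1998, Section 5.7), so their existence is not new. What is new is the exact pairwise bound and its attainment. The main step is an explicit formula for the projection onto the space of pairwise influence functions.

Section 2 defines the estimators, and Section 3 proves their consistency. Section 4 gives the limit law, and Section 5 proves its optimality. Section 6 reports numerical values, and Section 7 concludes. The Appendix evaluates the integrals.

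## 2 Model and proposed estimators

Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb P(X_i>x)=\exp\{-(x/\lambda)^k\}$ for $x>0$, and put $Y_i=k\log(X_i/\lambda)$. The $Y_i$ are copies of a variable $Y$ with density $f_Y(y)=e^y\exp(-e^y)$ and mean $-\gamma$, where $\gamma$ is Euler's constant. The difference $L=Y_1-Y_2$ is standard logistic.

Let $\mathcal H$ be the Hilbert space of functions $s$ with $\mathbb E s(Y)=0$ and $\mathbb E s(Y)^2<\infty$, with $\langle s,s'\rangle=\mathbb E[s(Y)s'(Y)]$. At $k=\lambda=1$, the scores for $\log k$ and $\log\lambda$ are

$$S_1(y)=1+y-ye^y,\qquad S_2(y)=e^y-1 .$$

Differentiating $\mathbb E\log X_1=\log\lambda-\gamma/k$ gives $\langle Y+\gamma,S_1\rangle=\gamma$ and $\langle Y+\gamma,S_2\rangle=1$.

An estimator is *equivariant* if the map $x\mapsto bx^c$, with $b,c>0$, changes $(\hat k,\hat\lambda)$ into $(\hat k/c,b\hat\lambda^c)$. Its normalized error

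$$\mathcal E_n=\sqrt n\,\big(\log\hat k-\log k,\ k(\log\hat\lambda-\log\lambda)\big)^\top$$

then depends only on the $Y_i$. It has *influence functions* $\phi,\psi\in\mathcal H$ if $\mathcal E_n=n^{-1/2}\sum_i(\phi(Y_i),\psi(Y_i))^\top+o_p(1)$. All covariance matrices below refer to $\mathcal E_n$.

For an even function $h$ with $\mathbb E h(L)^2<\infty$, write

$$h_1(y)=\mathbb E h(y-Y)-\mathbb E h(L).$$

Let $\mathcal M_0$ be the space of all such $h_1$, and let $\mathcal M$ be its closure in $\mathcal H$. We describe $\mathcal M$ through the functions

$$K_v(y)=\frac{1-v-\exp\{-e^yv/(1-v)\}}{v(1-v)}\quad(0<v<1),\qquad K_0=S_2 .$$

**Lemma 2.1.** *The $K_v$ span a dense subspace of $\mathcal H$, and $\langle K_u,K_v\rangle=1/(1-uv)$. Moreover,*

$$S_1=(\gamma-1)K_0+\int_0^1\frac{K_v-K_0}{v}\,dv,\qquad Y+\gamma=\int_0^1K_v\,dv. \tag{1}$$

*The space $\mathcal M$ is the closed span of the $K_v-K_{1-v}$, $0<v<1$. In particular, $S_2\perp\mathcal M$.*

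*Proof.* The variable $Z=e^Y$ is standard exponential, so density follows from the uniqueness of Laplace transforms. The formula $\mathbb E[Z^ze^{-wZ}]=\Gamma(1+z)(1+w)^{-1-z}$ and its derivative in $z$ give

$$\langle K_u,K_v\rangle=\frac1{1-uv},\quad \langle S_1,K_u\rangle=\gamma-1-\log(1-u),\quad \langle Y+\gamma,K_u\rangle=-\frac{\log(1-u)}u .$$

The integrals in (1) converge in $\mathcal H$, because both integrands have norm $(1-v^2)^{-1/2}$. Taking inner products with $K_u$ proves (1).

For $x=\operatorname{logit}v=\log\{v/(1-v)\}$ we have

$$\mathbb P(Y-y\le x)=v+v(1-v)K_v(y). \tag{2}$$

Hence, for $v>1/2$, the kernel $h=\mathbf 1_{[-x,x]}$ has $h_1=v(1-v)(K_v-K_{1-v})$. These kernels span a dense subspace of the even square-integrable functions of $L$, and $\|h_1\|^2\le\mathbb E h(L)^2$. This proves the description of $\mathcal M$. Finally, $\langle K_0,K_v-K_{1-v}\rangle=0$. ∎

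With $c_r=\mathbb E|L|^r$, the FPLD estimators are

$$\hat k_r=\Big\{\frac{1}{c_r\binom n2}\sum_{i<j}|\log X_i-\log X_j|^r\Big\}^{-1/r},$$

$$\log\hat\lambda_{a,r}=\overline{\log X}+\frac\gamma{\hat k_r}+(1-2a)(\log2)\Big(\frac1{\hat k_1}-\frac1{\hat k_r}\Big).$$

By Theorem 2 of Vila and Quintino (2026a) and its proof, their influence functions are

$$\phi_r=-\frac{2\,(|\cdot|^r)_1}{rc_r},\qquad \psi_{a,r}=Y+\gamma-\gamma\phi_r+(1-2a)(\log2)(\phi_r-\phi_1). \tag{3}$$

The matrix $\Sigma_{a,r}$ is the Gram matrix of these two functions.

### 2.1 Aggregated estimator of the shape parameter

Fix $d\in\{2,3\}$ and a sequence $(r_j)$ in a compact subinterval of $(0,\infty)$. Define symmetric kernels $H_j$ in $d$ variables as follows.

- For $d=2$, take the $r_j$ distinct, for instance $r_j=1+1/j$, and let $H_j=|y_1-y_2|^{r_j}$.
- For $d=3$, take $r_{2j-1}=r_{2j}$ with $r_2,r_4,\dots$ distinct. Let $H_{2j-1}$ and $H_{2j}$ be the symmetrizations of the $r_{2j}$-th powers of the positive and negative parts of $2y_1-y_2-y_3$.

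Let $\theta_j=\mathbb E H_j(Y_1,\dots,Y_d)$, and let $U_j$ be the U-statistic with kernel $H_j$ computed from the $\log X_i$. Put

$$\tilde k_j=\Big(\frac{\theta_j}{U_j}\Big)^{1/r_j},\qquad \phi^{(j)}(y)=-\frac{d}{r_j\theta_j}\{\mathbb E H_j(y,Y_2,\dots,Y_d)-\theta_j\}.$$

For $d=2$, $\tilde k_j$ is the FPLD estimator of order $r_j$. Differentiating $\mathbb E U_j=k^{-r_j}\theta_j$ with respect to the parameters gives

$$\langle\phi^{(j)},S_1\rangle=1,\qquad\langle\phi^{(j)},S_2\rangle=0. \tag{4}$$

Let $m=\lceil n^{1/3}\rceil$ and $A_m=(\langle\phi^{(i)},\phi^{(j)}\rangle)_{i,j\le m}+m^{-1}\mathrm{Id}$. We define

$$w=\frac{A_m^{-1}\mathbf 1}{\mathbf 1^\top A_m^{-1}\mathbf 1},\qquad \hat k^*=\prod_{j=1}^m\tilde k_j^{\,w_j}. \tag{5}$$

### 2.2 Aggregated estimator of the scale parameter

Let $z=A_m^{-1}(\langle Y+\gamma,\phi^{(j)}\rangle)_{j\le m}$. We define

$$\log\hat\lambda^*=\overline{\log X}+\frac1{\hat k^*}\Big\{\gamma-\sum_{j=1}^mz_j\log\frac{\tilde k_j}{\hat k^*}\Big\}. \tag{6}$$

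The weights depend on neither the data nor the parameters, so they can be tabulated for each $n$. The pair $(\hat k^*,\hat\lambda^*)$ is equivariant and requires no iteration.

## 3 Consistency

Let $\Pi_d$ be the orthogonal projection onto the closed span of the $\phi^{(j)}$, and put

$$I_d=\|\Pi_dS_1\|^2,\qquad \rho_d=\langle\Pi_dS_1,Y+\gamma\rangle,\qquad \tau_d=\|(\mathrm{Id}-\Pi_d)(Y+\gamma)\|^2 .$$

By (4), $I_d>0$. Define

$$\phi_d^*=\frac{\Pi_dS_1}{I_d},\qquad \psi_d^*=(\mathrm{Id}-\Pi_d)(Y+\gamma)+(\rho_d-\gamma)\phi_d^* . \tag{7}$$

**Lemma 3.1.** *Let $b=z-(\mathbf 1^\top z)w$. As $n\to\infty$, $\sum_j(|w_j|+|b_j|)=o(m)$ and, in $\mathcal H$,*

$$\sum_jw_j\phi^{(j)}\to\phi_d^*,\qquad \sum_jb_j\phi^{(j)}\to\Pi_d(Y+\gamma)-\rho_d\phi_d^* .$$

*Proof.* For $g\in\mathcal H$, the vector $x=A_m^{-1}(\langle g,\phi^{(j)}\rangle)_{j\le m}$ minimizes

$$\Big\|\Pi_dg-\sum_jx_j\phi^{(j)}\Big\|^2+\frac1m\sum_jx_j^2 .$$

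Comparison with fixed finite combinations shows that the minimum tends to zero. Hence $\sum x_j\phi^{(j)}\to\Pi_dg$, and $\sum|x_j|=o(m)$ by the Cauchy–Schwarz inequality. By (4), $\mathbf 1^\top x\to\langle\Pi_dg,S_1\rangle$. Now take $g=S_1$, for which $x=A_m^{-1}\mathbf 1$, and $g=Y+\gamma$, for which $x=z$. ∎

**Theorem 1.** *For $d=2$ and $d=3$, $\hat k^*\to k$ and $\hat\lambda^*\to\lambda$ almost surely.*

*Proof.* Put $\Delta_j=k^{r_j}U_j/\theta_j-1$. Each moment of $H_j/\theta_j$ is bounded uniformly in $j$. A U-statistic is an average of means of $\lfloor n/d\rfloor$ independent terms (Serfling, 1980, Section 5.1.6). Hence the Marcinkiewicz–Zygmund inequality gives $\mathbb E\Delta_j^{40}\le Cn^{-20}$, uniformly in $j$. Therefore

$$\mathbb P\Big(\max_{j\le m}|\Delta_j|>n^{-9/20}\Big)\le Cmn^{-2},$$

which is summable in $n$. By the Borel–Cantelli lemma, almost surely and uniformly in $j\le m$,

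$$\delta_j:=\log(\tilde k_j/k)=-\Delta_j/r_j+O(n^{-9/10})=O(n^{-9/20}). \tag{8}$$

By (5) and (6),

$$\log\frac{\hat k^*}k=\sum_jw_j\delta_j,\qquad k\log\frac{\hat\lambda^*}\lambda=\bar Y+\frac k{\hat k^*}\Big(\gamma-\sum_jb_j\delta_j\Big). \tag{9}$$

Both sums are $o(mn^{-9/20})=o(1)$ by Lemma 3.1, and $\bar Y\to-\gamma$ almost surely. ∎

## 4 Joint asymptotic distribution

We first identify the two projections.

**Lemma 4.1.** *The range of $\Pi_2$ is $\mathcal M$. The range of $\Pi_3$ is $S_2^\perp$.*

*Proof.* Consider a signed measure on $(0,\infty)$ with finite absolute moments of all orders $r\ge0$. Its Mellin transform is analytic on $\operatorname{Re}r>0$. If the transform vanishes at every $r_j$, it vanishes identically, and so does the measure.

Let $s\in\mathcal H$ be orthogonal to every $\phi^{(j)}$. For $d=2$, the preceding fact gives $\mathbb E[s(Y_1);|L|\in\cdot\,]=0$. Thus $s\perp\mathcal M$. Since each $\phi^{(j)}$ lies in $\mathcal M$, the first assertion follows.

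For $d=3$, put $N=s(Y_1)+s(Y_2)+s(Y_3)$ and $W=2Y_1-Y_2-Y_3$. Applying the same fact on each half-line gives $\mathbb E[N;W\in\cdot\,]=0$. Let $F(t)=\mathbb E[s(Y)e^{tY}]/\Gamma(1+t)$, which is analytic near zero. For small $t$,

$$0=\mathbb E[Ne^{tW}]=\Gamma(1+2t)\Gamma(1-t)^2\{F(2t)+2F(-t)\}.$$

Since $2^j+2(-1)^j=0$ only for $j=1$, the function $F$ is a multiple of $t$. The choice $s=S_2$ gives $F(t)=t$. Hence $s$ is a multiple of $S_2$, and (4) completes the proof. ∎

From now on, write $\Pi=\Pi_2$, $\alpha=\pi/3$ and $\sigma(p)=\sin(p+\alpha)$. Parametrize $v\in[0,1]$ by

$$v=v(p)=\frac{\sin p}{\sigma(p)},\qquad 0\le p\le\alpha .$$

Then $1-v(p)=v(\alpha-p)$, $\sigma(\alpha-p)=\sigma(p)$ and $v'(p)=\sqrt3/\{2\sigma(p)^2\}$. Define also

$$G(y)=\sqrt3\int_0^\infty\frac{\cosh2yt}{\cosh\pi t\,\cosh\alpha t}\,dt=\frac{2\sin2y-3\sqrt3\,y/\pi}{\sin3y},\qquad|y|<2\alpha .$$

For small $y$, the evaluation follows from

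$$\frac1{\cosh\pi t\cosh\alpha t}=\frac{4\cosh\alpha t}{3\cosh\pi t}-\frac1{3\cosh^2\alpha t}$$

and the standard integrals

$$\int_{\mathbb R}\frac{e^{xt}}{\cosh\pi t}\,dt=\frac1{\cos(x/2)},\qquad \int_0^\infty\frac{\cosh2yt}{\cosh^2\alpha t}\,dt=\frac{9y}{\pi\sin3y}.$$

It extends to $|y|<2\alpha$ by analyticity. The first standard integral also gives

$$G(y)+G(y-\alpha)=\sqrt3/\sigma(y). \tag{10}$$

**Lemma 4.2.** *Let $\mu(dt)=(2/\sqrt3)\,e^{\alpha t}\,dt/\cosh\pi t$ on $\mathbb R$. There is a linear isometry $T:\mathcal H\to L^2(\mu)$ such that, for $v=v(p)<1$,*

$$TK_v(t)=\sigma(p)e^{(2p-\alpha)t},\qquad T\Pi K_v(t)=\sigma(p)\frac{\sinh2pt}{\cosh\alpha t}. \tag{11}$$

*Consequently,*

$$\langle\Pi K_{v(p)},K_{v(q)}\rangle=\tfrac23\,\sigma(p)\sigma(q)\{G(p+q)-G(p-q)\}. \tag{12}$$

*Proof.* The addition formulas give

$$\frac1{1-v(p)v(q)}=\frac{2}{\sqrt3}\,\frac{\sigma(p)\sigma(q)}{\sigma(p+q)}=\sigma(p)\sigma(q)\int e^{(2p-\alpha)t}e^{(2q-\alpha)t}\,\mu(dt).$$

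By Lemma 2.1, the first formula in (11) therefore defines an isometry. It sends $K_v-K_{1-v}$ to $2\sigma(p)\sinh\{(2p-\alpha)t\}$.

Suppose that an odd $g\in L^2(\mu)$ is orthogonal to all these functions. Then the two-sided Laplace transform of $g(t)\cosh\alpha t/\cosh\pi t$ vanishes on $(-\alpha,\alpha)$, so $g=0$. Thus $T\mathcal M$ is the space of all odd functions in $L^2(\mu)$.

The orthogonal projection onto this space is

$$g\mapsto\frac{e^{\alpha t}g(t)-e^{-\alpha t}g(-t)}{2\cosh\alpha t}.$$

Indeed, the image is odd and square integrable, and the remainder multiplied by $e^{\alpha t}$ is even. This proves the second formula in (11). Taking the inner product of two such functions gives (12). ∎

Let $\kappa=\mathrm{Cl}_2(\pi/3)=\sum_{j\ge1}\sin(j\pi/3)/j^2=1.0149416\ldots$. We can now state the main result.

**Theorem 2.** *For $d=2$ and $d=3$, the estimator $(\hat k^*,\hat\lambda^*)$ has influence functions $(\phi_d^*,\psi_d^*)$, and*

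$$\sqrt n\begin{pmatrix}\log\hat k^*-\log k\\ k(\log\hat\lambda^*-\log\lambda)\end{pmatrix}\xrightarrow{d}N_2(0,\Sigma_d^*),\qquad \Sigma_d^*=\frac1{I_d}\begin{pmatrix}1&\rho_d-\gamma\\ \rho_d-\gamma&\ I_d\tau_d+(\rho_d-\gamma)^2\end{pmatrix}.$$

*For pairs,*

$$I_2=\frac{29\pi^2}{162}-\frac{\pi}{3\sqrt3}+\frac\kappa\pi,\qquad \rho_2=-\frac{5\pi^2}{162}+\frac\pi{3\sqrt3}+\frac{2\kappa}\pi,\qquad \tau_2=\frac{14\pi^2}{81}+\frac\pi{3\sqrt3}-\frac{4\kappa}\pi .$$

*For triples, $I_3=\pi^2/6$ and $\rho_3=\tau_3=1$, and $\Sigma_3^*$ is the inverse Fisher information matrix.*

*Proof.* The Hoeffding decomposition gives

$$-\frac{\Delta_j}{r_j}=\frac1n\sum_i\phi^{(j)}(Y_i)+R_j,\qquad\mathbb E R_j^2\le Cn^{-2},$$

uniformly in $j$. By (8) and Lemma 3.1,

$$\sum_jw_j\delta_j=\frac1n\sum_i\sum_jw_j\phi^{(j)}(Y_i)+O_p(mn^{-9/10})=\frac1n\sum_i\phi_d^*(Y_i)+o_p(n^{-1/2}).$$

The last step uses $mn^{-9/10}=o(n^{-1/2})$ and the fact that $n^{-1/2}\sum_is(Y_i)$ has variance $\|s\|^2$ for $s\in\mathcal H$. The same argument applies to $\sum_jb_j\delta_j$. Substituting both expansions into (9) gives the influence function

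$$Y+\gamma-\gamma\phi_d^*-\Pi_d(Y+\gamma)+\rho_d\phi_d^*=\psi_d^*$$

for the scale. The two terms of $\psi_d^*$ in (7) are orthogonal, so the central limit theorem gives the stated limit. From (4) and (7) we also obtain

$$\mathbb E\big[(\phi_d^*,\psi_d^*)^\top(S_1,S_2)\big]=\mathrm{Id}. \tag{13}$$

For $d=3$, Lemma 4.1 gives $\Pi_3S_1=S_1+(1-\gamma)S_2$ and $(\mathrm{Id}-\Pi_3)(Y+\gamma)=S_2$. Thus $\rho_3=\tau_3=1$. By (1), $I_3=\iint du\,dv/(1-uv)=\pi^2/6$. The influence functions lie in the span of the scores, so (13) shows that $\Sigma_3^*$ is the inverse information matrix.

For $d=2$, insert (1) into (12) and use $\Pi K_0=0$. With integrals over $(0,\alpha)^2$, this gives

$$I_2=\frac12\iint\frac{G(p+q)-G(p-q)}{\sin p\,\sin q}\,dp\,dq,\qquad \rho_2=\frac12\iint\frac{G(p+q)-G(p-q)}{\sin p\;\sigma(q)}\,dp\,dq. \tag{14}$$

By (10), the formula corresponding to (12) for $\mathrm{Id}-\Pi$ has $G(p+q-\alpha)+G(p-q)$ inside the braces. The symmetry $q\mapsto\alpha-q$ then gives

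$$\tau_2=\iint\frac{G(p-q)}{\sigma(p)\sigma(q)}\,dp\,dq. \tag{15}$$

These three integrals are evaluated in the Appendix. ∎

## 5 Joint asymptotic optimization

### 5.1 The bound for all pairwise estimators

Call $s\in\mathcal H$ *invisible* if it is orthogonal to

$$\mathcal T=\mathcal M+\mathbb R(Y+\gamma).$$

Let $P_s$ have density proportional to $f_Y(1+\tanh s)$. The path $\varepsilon\mapsto P_{\varepsilon s}$ has score $s$. Thus $s$ is invisible exactly when this path changes neither the law of $|Y_1-Y_2|$ nor the mean of $Y$, to first order.

We call an equivariant estimator *pairwise* if $\mathcal E_n$ has a limit law when the $Y_i$ are drawn from $P_{s/\sqrt n}$, and this law is the same for all invisible $s$.

By Le Cam's third lemma, every equivariant estimator with influence functions in $\mathcal T$ is pairwise. This includes the FPLD estimators and (5)–(6) with $d=2$. It also includes any equivariant estimator that is asymptotically linear in $\overline{\log X}$ and in U-statistics with square-integrable even kernels of the log-differences.

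**Theorem 3.** *The limit law of every pairwise estimator is the convolution of $N_2(0,\Sigma_2^*)$ with a probability measure. In particular, its covariance matrix $\Sigma$, if finite, satisfies $\Sigma\succeq\Sigma_2^*$. The estimator (5)–(6) with $d=2$ attains this bound.*

*Proof.* We use the following form of Hájek's theorem (van der Vaart, 1998, Theorem 8.8). Suppose that a parametric model is differentiable in quadratic mean with nonsingular information matrix. Then the limit law of a regular estimator of a subvector of the parameter has a centered normal factor, whose covariance is the corresponding block of the inverse information matrix.

Let $\tilde S_i$ be the projection of $S_i$ onto $\mathcal T$. Since $\mathcal T=\mathcal M\oplus\mathbb R(\mathrm{Id}-\Pi)(Y+\gamma)$, both $\tilde S_i$ lie in the span of $\phi_2^*$ and $\psi_2^*$. Equation (13) remains true with $\tilde S_i$ in place of $S_i$. Hence the Gram matrix $J$ of $(\tilde S_1,\tilde S_2)$ is nonsingular, and

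$$(\phi_2^*,\psi_2^*)^\top=J^{-1}(\tilde S_1,\tilde S_2)^\top,\qquad J^{-1}=\Sigma_2^*. \tag{16}$$

Let the components of $\mathbf s$ form a basis of the span of $S_1-\tilde S_1$ and $S_2-\tilde S_2$. They are invisible. Consider the model

$$\log X=\log\lambda+Y/k,\qquad Y\sim P_{\eta^\top\mathbf s},$$

with parameter $(\log k,\log\lambda,\eta)$. It is differentiable in quadratic mean at zero, with score $(S_1,S_2,\mathbf s)$. Indeed, this holds separately in $(\log k,\log\lambda)$ and in $\eta$, and affine changes of variable act unitarily and strongly continuously on square roots of densities.

The components of the score are linearly independent. Removing from $S_i$ its projection on the span of $\mathbf s$ leaves $\tilde S_i$. The relevant block of the inverse information matrix is therefore $J^{-1}=\Sigma_2^*$. A pairwise estimator is regular in this model, by equivariance and the definition. Hájek's theorem now gives the convolution, and Theorem 2 gives attainment. ∎

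### 5.2 Strict improvement on fixed kernels

**Theorem 4.**

*(i) Suppose that an equivariant estimator has both influence functions in $\mathcal M_0+\mathbb R(Y+\gamma)$, with Gram matrix $\Sigma$. Then $\Sigma-\Sigma_2^*$ is positive definite. In particular, $\Sigma_{a,r}-\Sigma_2^*$ is positive definite for all $a\in\mathbb R$ and $r>0$.*

*(ii) For all $a\in\mathbb R$ and $r>0$,*

$$\|\phi_r\|^2>0.693,\qquad\det\Sigma_{a,r}>0.706,$$

*whereas $\|\phi_2^*\|^2=0.6732\ldots$ and $\det\Sigma_2^*=0.6855\ldots$.*

*Proof.* (i) By equivariance and Le Cam's third lemma, the influence functions $(\phi,\psi)$ also satisfy (13). By (16), $\Sigma-\Sigma_2^*$ is then the Gram matrix of $(\phi-\phi_2^*,\psi-\psi_2^*)$.

Suppose that this matrix is singular. Then a nontrivial combination of $\phi_2^*$ and $\psi_2^*$ lies in $\mathcal M_0+\mathbb R(Y+\gamma)$. The inner product with $S_2$ shows that the coefficient of $Y+\gamma$ equals that of $\psi_2^*$. Hence, for some $(\beta_1,\beta_2)\ne0$ and some even kernel $h$,

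$$\beta_1\Pi S_1+\beta_2\Pi(Y+\gamma)=h_1 .$$

For almost every $t$,

$$Th_1(t)=\int_0^1h(\operatorname{logit}v)\,\partial_v\{v(1-v)TK_v(t)\}\,dv .$$

This follows from (2) for even step functions and by $L^2$ approximation in general. The right side is an entire function of $t$, because the expression for $TK_v(t)$ in (11) is smooth in $v\in[0,1]$ and entire in $t$. On the other hand, (1) and (11) give

$$Th_1(t)=\frac{\sqrt3}{2\cosh\alpha t}\int_0^\alpha\sinh(2pt)\Big\{\frac{\beta_1}{\sin p}+\frac{\beta_2}{\sigma(p)}\Big\}dp .$$

The last integral must therefore vanish at the zeros $t=3i/2$ and $t=9i/2$ of $\cosh\alpha t$.

For $j=3,9$, put $D_j=\int_0^\alpha\sin(jp)/\sin p\,dp$. Since $\int_0^\pi\sin(jp)/\sin p\,dp=\pi$, we have $\int_0^\alpha\sin(jp)/\sigma(p)\,dp=2D_j-\pi$. Thus

$$(\beta_1+2\beta_2)D_j=\pi\beta_2,\qquad j=3,9 .$$

But $D_3=\alpha+\sqrt3/2$ and $D_9=\alpha+3\sqrt3/8$ are different. Hence $\beta_1=\beta_2=0$, a contradiction. The claim about $\Sigma_{a,r}$ follows from (3).

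(ii) By Lemma 2.1, the derivative $K'=\partial_vK_v|_{v=0}$ exists in $\mathcal H$, and $\langle K',K_v\rangle=v$. Differentiating (12) gives $\langle\Pi K',K_{v(p)}\rangle=\sigma(p)G'(p)$. Therefore

$$\|\Pi K'\|^2=\tfrac34G''(0)=\frac53-\frac{9\sqrt3}{4\pi},$$

and, by (1) and the Appendix,

$$\nu:=\langle\Pi K',S_1\rangle=\frac{\sqrt3}2\int_0^\alpha\frac{G'(p)}{\sin p}\,dp=\frac13+\frac{5\sqrt3}{4\pi}-\frac\kappa\pi . \tag{17}$$

By (2), $\mathbb E[K'(Y_1);\,Y_2-Y_1\le\operatorname{logit}v]=v^2(1-v)$. An integration by parts gives

$$\langle\phi_r,K'\rangle=\frac{\mathbb E[\,|L|^r\tanh(L/2)/L\,]}{\mathbb E|L|^r}\le\mathbb E\Big[\frac{\tanh(L/2)}L\Big]=\frac{7\zeta(3)}{2\pi^2}.$$

The inequality holds because $x^r$ increases and $\tanh(x/2)/x$ decreases on $(0,\infty)$. For the last equality, termwise integration shows that the numerator equals $2\Gamma(r)(1-2^{3-r})\zeta(r-2)$ when $r>3$. Continue this identity analytically to $r=0$ and use $\zeta'(-2)=-\zeta(3)/(4\pi^2)$.

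By (4), $\phi_2^*-\phi_r$ is an element of $\mathcal M$ orthogonal to $\phi_2^*$. Its inner product with $\Pi K'-\nu\phi_2^*$ is therefore $\nu/I_2-\langle\phi_r,K'\rangle$. Numerically, $\nu/I_2=0.47091\ldots$ and $7\zeta(3)/(2\pi^2)=0.42627\ldots$. The Cauchy–Schwarz inequality gives

$$\|\phi_r\|^2=\frac1{I_2}+\|\phi_2^*-\phi_r\|^2\ge\frac1{I_2}+\frac{\{\nu/I_2-7\zeta(3)/(2\pi^2)\}^2}{\|\Pi K'\|^2-\nu^2/I_2}>0.6732+\frac{0.0446^2}{0.0969}>0.6937 .$$

Finally, $\psi_{a,r}\in Y+\gamma+\mathcal M$ by (3). Hence

$$\det\Sigma_{a,r}=\|\phi_r\|^2\operatorname{dist}(\psi_{a,r},\mathbb R\phi_r)^2\ge\|\phi_r\|^2\tau_2>0.6937\times1.018>0.706 .\qquad∎$$

## 6 Numerical investigation

The constants in Theorem 2 are $I_2\approx1.485247$, $\rho_2\approx0.946114$ and $\tau_2\approx1.018194$. Table 1 lists the resulting asymptotic quantities. All entries come from the formulas above, and no simulation is involved.

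**Table 1.** Limiting covariance of $\mathcal E_n$, and shape efficiency relative to maximum likelihood.

| Estimator | Shape variance | Covariance | Scale variance | Determinant | Shape efficiency |
|---|---|---|---|---|---|
| FPLD, any $(a,r)$ | $>0.693$ | – | $>1.1098$ | $>0.706$ | $<87.8\%$ |
| (5)–(6), pairs | 0.6733 | 0.2484 | 1.1098 | 0.6855 | 90.3% |
| (5)–(6), triples | 0.6079 | 0.2570 | 1.1087 | 0.6079 | 100% |

Restricting to pairs costs almost nothing for the scale, but it costs about a tenth of the information on the shape.

## 7 Concluding remarks

We have determined the smallest asymptotic covariance matrix available to pairwise log-difference estimators, and we have attained it with an explicit estimator. This estimator strictly improves on every FPLD estimator, and its analogue for triples is fully efficient. The results also apply to the Fréchet distribution, by taking reciprocals of the observations.

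Two questions are not settled here. We have not decided whether $\det\Sigma_{a,r}$ attains its infimum over $r>0$, although Theorem 4 shows that this infimum is strictly above the pairwise optimum. We also make no claim about finite samples, where other choices of $m$ and of the ridge parameter may be preferable.

## A Appendix

We evaluate (14), (15) and (17). Put

$$\Lambda(y)=\log\frac{|\sin y|}{\sin\alpha},\qquad\Lambda_\pm(y)=\Lambda(y\pm\alpha).$$

In this appendix only, $a,b,c$ denote the restrictions of $\Lambda,\Lambda_+,\Lambda_-$ to $(0,\alpha)$. Integrals without limits are over $y\in(0,\alpha)$. We use three changes of variable.

- The reflection $y\mapsto\alpha-y$ exchanges $a$ and $c$ and fixes $b$.
- Translation turns $(\Lambda,\Lambda_+,\Lambda_-)$ on $(\alpha,2\alpha)$ into $(b,c,a)$.
- A change of sign turns the same triple on $(-\alpha,0)$ into $(a,c,b)$.

Note that $a(\alpha)=c(0)=b(0)=b(\alpha)=0$. Partial fractions give

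$$\frac{G(y)\,dy}{\sin y}=\frac43d\Lambda+\frac2\pi\{(y-\alpha)d\Lambda_--(y+\alpha)d\Lambda_+\}-\frac{\sqrt3}\pi y\csc^2y\,dy, \tag{A1}$$

$$\frac{G(y)\,dy}{\sigma(y)}=\frac23d(\Lambda_+-\Lambda_-)-\frac{2y}\pi d(\Lambda-\Lambda_-)+\frac{\sqrt3}\pi(y+\alpha)\csc^2(y+\alpha)\,dy. \tag{A2}$$

### A.1 Basic integrals

We claim that

$$\int(b-a)\,dy=\kappa,\qquad\int b\,da=\frac{\pi^2}{36},\qquad\int a\,dc=\frac{\pi^2}9,$$

$$\int yb\,d(a-b)=\frac{\pi^3}{324},\qquad\int ya\,d(a-b)=-\frac{\pi^3}{36},$$

$$\int ya\,d(a-c)=-\frac{7\pi^3}{162},\qquad\int(a-c)\{y\,da+(\alpha-y)\,dc\}=-\frac{\pi^3}{81}.$$

Reflection and integration by parts then give $\int a\,db=\int b\,dc=-\int c\,db=-\pi^2/36$ and $\int c\,da=-\pi^2/9$.

To prove the claim, first let $s=a-b$. It increases from $-\infty$ to $0$, and $-b+iy=\log(1-e^{s-i\alpha})$. Expanding the logarithm gives

$$\int y\,ds=\kappa,\qquad\int b\,ds=\sum_j\frac{\cos j\alpha}{j^2}=\frac{\pi^2}{36},\qquad\int ys\,ds=-\sum_j\frac{\sin j\alpha}{j^3}=-\frac{5\pi^3}{162}.$$

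Moreover,

$$\int yb\,ds=-\frac12\operatorname{Im}\int_0^{e^{-i\alpha}}\frac{\log^2(1-z)}z\,dz=\frac{\pi^3}{324}.$$

Here we use $1-e^{-i\alpha}=e^{i\alpha}$ and the primitive

$$\log z\,\log^2(1-z)+2\log(1-z)\,\mathrm{Li}_2(1-z)-2\,\mathrm{Li}_3(1-z).$$

These formulas prove the four claims that involve $b$.

Next let $s=a-c$ on $(0,\alpha/2)$. Again $s$ increases from $-\infty$ to $0$, and now $-c+iy=\log(1-e^{s-2i\alpha})$. On this half-interval, $\int c\,ds=-\pi^2/18$ and $\int ys\,ds=-2\pi^3/81$. Folding $(0,\alpha)$ at its midpoint turns the three claims that involve $c$ into the half-interval integrals

$$-2\int c\,ds,\qquad\int(ys+\alpha c)\,ds,\qquad2\int(ys-\alpha c)\,ds,$$

which have the stated values.

### A.2 The constant $\tau_2$

In (15), set $y=p-q$ and integrate in $q$. This gives $\tau_2=4\int bG/\sin y\,dy$. Integration by parts, with the primitive $-(\cot y+1/\sqrt3)$ of $\csc^2y$, gives

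$$\int by\csc^2y\,dy=\int\Big\{b\cot y+\frac{b+y\cot y}{\sqrt3}-y\Big\}dy=\frac\kappa{\sqrt3}-\frac{\pi^2}{36}.$$

By reflection, $\int b(y-\alpha)\,dc=\int yb\,da$. Hence (A1) yields

$$\frac{\tau_2}4=\frac{\pi^2}{27}+\frac{\pi^2}{162}-\frac{\sqrt3}\pi\Big(\frac\kappa{\sqrt3}-\frac{\pi^2}{36}\Big),$$

which is the value in Theorem 2.

### A.3 The constant $I_2$

Write $G(y)=G(0)\cos y+G_0(y)$, where $G(0)=4/3-\sqrt3/\pi$ and $G_0(y)=O(y^2)$. The cosine term contributes $-\alpha^2G(0)$ to (14). By symmetry, the other term contributes

$$\lim_{\varepsilon\to0}\iint_{\varepsilon<|q|<p<\alpha}\frac{G_0(p+q)}{\sin p\,\sin q}\,dp\,dq=-\int_0^{2\alpha}\frac{\Lambda_-G_0}{\sin y}\,dy .$$

To see this, fix $y=p+q$, so that $q$ runs over $(y-\alpha,y/2)$ with $[-\varepsilon,\varepsilon]$ removed. A primitive of $\sin y/(\sin p\sin q)$ in $q$ is $\log|\sin q/\sin(y-q)|$. The resulting inner integral tends to $-\Lambda_-(y)$, equals it for $y>\alpha+\varepsilon$, and is bounded by $C(1+|\Lambda_-(y)|)$. Dominated convergence therefore applies.

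Since $-\int_0^{2\alpha}\Lambda_-\,d\Lambda=-\int c\,da-\int a\,db=5\pi^2/36$, we obtain

$$I_2=-\frac{\pi^2}4G(0)-\int_0^{2\alpha}\frac{\Lambda_-G}{\sin y}\,dy .$$

Now insert (A1). Its first term contributes $5\pi^2/27$. Its second term contributes, on $(0,\alpha)$ and on $(\alpha,2\alpha)$ respectively,

$$-\frac2\pi\int ya\,d(a-b)-\frac43\int a\,db=\frac{5\pi^2}{54},\qquad-\frac2\pi\int ya\,d(a-c)+\frac43\int a\,dc=\frac{19\pi^2}{81}.$$

These three contributions sum to $83\pi^2/162$. For the last term, the primitive $1/\sqrt3-\cot y$ gives

$$\int_0^{2\alpha}\Lambda_-\,y\csc^2y\,dy=-\int_0^{2\alpha}\Big\{\frac{\Lambda_-+y\cot y}{\sqrt3}-\Lambda_-\cot y+y\Big\}dy=\frac\kappa{\sqrt3}-\frac{13\pi^2}{36}.$$

Therefore

$$I_2=-\frac{\pi^2}3+\frac{\sqrt3\,\pi}4+\frac{83\pi^2}{162}+\frac\kappa\pi-\frac{13\sqrt3\,\pi}{36}=\frac{29\pi^2}{162}-\frac\pi{3\sqrt3}+\frac\kappa\pi .$$

### A.4 The constant $\rho_2$

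By (14), $2\rho_2$ is the limit of the integral of $G(p+q)/\{\sin p\,\sigma(q)\}$ over $\varepsilon<|p|<\alpha$ and $0<q<\alpha$. For fixed $y=p+q$, a primitive of $\sigma(y)/\{\sin p\,\sigma(y-p)\}$ in $p$ is $\log|\sin p/\sigma(y-p)|$. Hence

$$2\rho_2=\int_{-\alpha}^{2\alpha}\frac{FG}{\sigma}\,dy,\qquad F=\begin{cases}\Lambda+\Lambda_-&\text{on }(-\alpha,0),\\ \Lambda-\Lambda_-&\text{on }(0,\alpha),\\ -\Lambda-\Lambda_-&\text{on }(\alpha,2\alpha).\end{cases}$$

Dominated convergence applies here too. The truncated inner integral is bounded by $C(1+|\Lambda|+|\Lambda_-|)$, and it equals $F$ near the two endpoints, where $F$ vanishes to second order.

On each outer interval, the first two terms of (A2) contribute

$$-\int(a+b)\Big\{\frac23d(c-b)+\frac{2y}\pi d(a-b)\Big\}=-\frac{2\pi^2}{81}.$$

On the middle interval they contribute

$$\int(a-c)\Big\{\frac23db-\frac2\pi\big(y\,da+(\alpha-y)\,dc\big)\Big\}=-\frac{\pi^2}{81}.$$

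The last term of (A2) contributes $(\sqrt3/\pi)(M_1+M_2)$, where

$$M_1=\int a\,(2y-\alpha)\csc^2(y+\alpha)\,dy,\qquad M_2=-\int(a+b)(2y+\alpha)\csc^2(\alpha-y)\,dy .$$

Integrate by parts with the primitives $g_1=1/\sqrt3-b'$ and $g_2=-c'-1/\sqrt3$. They satisfy $g_1a'=1+b'/\sqrt3$ and $g_2(a+b)'=2-2b'/\sqrt3$, and all boundary terms vanish. We obtain

$$M_1=2\int a\,db+\frac{2\kappa}{\sqrt3}=-\frac{\pi^2}{18}+\frac{2\kappa}{\sqrt3},$$

$$M_2=-2\int(a+b)\,dc+4\alpha^2+\frac{2\kappa}{\sqrt3}=\frac{5\pi^2}{18}+\frac{2\kappa}{\sqrt3}.$$

Thus $2\rho_2=-5\pi^2/81+2\sqrt3\,\pi/9+4\kappa/\pi$, as stated in Theorem 2.

### A.5 The constant $\nu$

Integration by parts gives

$$\int_\varepsilon^\alpha\frac{G'}{\sin y}\,dy=\frac2{\sqrt3}G(\alpha)-\frac{G(0)}\varepsilon+\int_\varepsilon^\alpha\frac{G}{\sin y}\cot y\,dy+o(1),$$

where $G(\alpha)=2/3+\sqrt3/\pi$. We have $a'c'=(c'-a')/\sqrt3-1$ and $a'b'=(a'-b')/\sqrt3-1$. Up to $o(1)$, the three terms of (A1) therefore contribute

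$$\frac43\Big(\frac1\varepsilon-\frac1{\sqrt3}-\alpha\Big),\qquad\frac{4\pi}9-\frac{2\kappa}{\sqrt3\,\pi},\qquad-\frac{\sqrt3}\pi\Big(\frac1\varepsilon-\frac{2\alpha}3-\frac1{2\sqrt3}\Big)$$

to the last integral. The terms in $1/\varepsilon$ cancel, leaving

$$\int_0^\alpha\frac{G'}{\sin y}\,dy=\frac5{2\pi}+\frac{2\sqrt3}9-\frac{2\kappa}{\sqrt3\,\pi}.$$

This proves (17).
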